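# ENTROPY RESISTANCE WITHOUT TRAPS: GLOBAL OPTIMALITY IN CONVEX CONTROL WITH COORDINATEWISE ENTROPY PENALTIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent penalized for the entropy of its representations is rewarded for revisiting whatever it already visits. The objective need not be concave, and a poor habit could sustain itself. We prove that this never happens in a class of convex control problems. The class has deterministic linear dynamics, compact convex constraints, a strongly concave return, and an action-entropy bonus. The encoder is fixed and affine, and its noisy output is penalized separately for each coordinate and time.

For every penalty weight, exactly one policy is a best response to its own surprisal. This policy is log-concave and is the global optimum among all policies. Alternating a kernel density fit with exact policy improvement approaches it with polynomially many iterations and episodes, whatever the initial model. Convexity cannot be dropped. The proof also gives a counterpart of Lieb's theorem on Gaussian kernels: for every log-concave kernel, log-concave functions determine the best constant in a rank-one Brascamp–Lieb inequality.

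## 1 INTRODUCTION

Bounded-rational RL (Anonymous, 2027) subtracts the entropy of an agent's noisy representations from its return. The associated algorithm, Bounded-Rational Policy Optimization (BRPO), fits a density to the visited representations, charges their surprisal as a cost, and improves the policy. Surprise minimization uses a similar loop (Berseth et al., 2021). The statistical theory of Anonymous (2027) applies near a good low-entropy policy, and its authors leave open whether the loop finds one.

There is reason for doubt. A regime is cheap because it is visited, and it is visited because it is cheap. A strong penalty could therefore support many self-sustaining regimes, with initialization deciding among them. In general Markov decision processes (MDPs), keeping entropy low is computationally hard (Akshay et al., 2026).

We show that in convex tasks a coordinatewise entropy penalty creates no such traps, however strong it is. We study the behavioral part of bounded-rational RL, called *entropy resistance*: the affine encoder is fixed, the state is observed, and the agent lowers entropy by acting. Dynamics may be underactuated and time-varying. Costs may be nonsmooth, asymmetric, and coupled across coordinates and times. Competing policies have no parametric form or shape constraint.

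There are three main results. The first identifies a unique self-consistent policy and proves its global optimality (Theorem 5.1). The second transfers this result to Brascamp–Lieb inequalities with scalar projections and arbitrary log-concave kernels (Theorem 5.2). The third bounds the iterations and episodes that BRPO needs when its improvement step is exact (Theorem 7.1). All three follow from one inequality comparing two independent episodes.

## 2 RELATED WORK

**Entropy objectives in RL.** Standard global guarantees for nonlinear objectives assume concavity in the occupancy, as in entropy maximization (Hazan et al., 2019; Zhang et al., 2020). An entropy penalty has the opposite sign. Akshay et al. (2026) prove NP-hardness, under randomized reductions, for an approximate low-entropy problem in finite MDPs.

**Logarithmic attraction.** Rewarding log-density defines a mean-field game outside the monotone class of Lasry & Lions (2007). Guéant (2009) studies its Gaussian solutions and their stability. For stationary control of Brownian motion in a bounded convex domain, the optimality condition is a logarithmic Schrödinger equation. Gallo et al. (2024) construct a log-concave solution, and recent work proves that the positive solution is unique (arXiv:2612.47647; see also arXiv:2612.42130). Those results treat joint entropy for this particular system. We treat scalar entropies for general linear systems and strongly convex trajectory costs.

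**Brascamp–Lieb inequalities.** Our objective is the entropic form of a Brascamp–Lieb functional (Carlen & Cordero-Erausquin, 2009; Liu et al., 2017). Gaussian functions suffice when the kernel is Gaussian (Brascamp & Lieb, 1976; Lieb, 1990), and Garg et al. (2018) compute the classical constants by alternating updates. For nonnegative matrices, the classical convergence guarantee for the power method (Boyd, 1974) covers the exponents corresponding to $C\le1$ below. We allow every $C$ and non-Gaussian kernels.

**Origins of the proof.** Rotating two independent copies is due to Lieb (1990); see also Geng & Nair (2014). Sliding the intervals of a level set toward the origin underlies the rearrangement inequality of Rogers (1957) and Brascamp et al. (1974). Brock (2000) and Carrillo et al. (2019) use continuous symmetrization to study critical points. We combine these ideas. Doubling supplies an even kernel when the task has no symmetry, and symmetry of the doubled solution yields uniqueness and log-concavity together.

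## 3 PRELIMINARIES

An episode has $T$ decisions, a fixed initial state, and dynamics $X_{t+1}=\mathsf A_tX_t+\mathsf B_tA_t$. It is determined by its action sequence $\omega=(A_0,\dots,A_{T-1})\in\mathbb R^n$. State and action constraints restrict $\omega$ to a convex body $\Omega$, meaning a compact convex set with nonempty interior. The return $G(\omega)$ is continuous and strongly concave. Continuous concave rewards with a quadratic action cost are an example.

We identify a history-dependent policy with its episode density $Q$ on $\Omega$. The differential entropy $h(Q)$ is the sum of its conditional action entropies. We write $D$ for Kullback–Leibler divergence, $\gamma$ for the standard normal density on $\mathbb R$, and $\xi$ for an independent standard normal variable.

We use Prékopa's theorem (Prékopa, 1973): integrating a log-concave function over some of its variables gives a log-concave function of the others.

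## 4 THE BOUNDED-RATIONAL OBJECTIVE

Let the representation $Z_t\in\mathbb R^d$ be a fixed affine function of the history, such as the state of a linear recurrent encoder. For $\alpha,\lambda,\sigma>0$, define

$$F_\lambda(Q)=\mathbb E_QG+\alpha h(Q)-\frac\lambda T\sum_{t=0}^{T-1}\sum_{i=1}^d h(Z_{t,i}+\sigma\xi).\tag{1}$$

The second term is the usual action-entropy bonus, which the BRPO experiments also use. The third corresponds to a density model that factorizes over coordinates and is indexed by time. Anonymous (2027) uses joint entropy pooled over time; Section 6 recovers that penalty for scalar representations in cyclic tasks.

Divide by $\alpha$, put $U=-G/\alpha$, and measure representations in units of $\sigma$. Up to a constant, equation 1 becomes

$$F(Q)=h(Q)-\mathbb E_QU-\sum_j c_j\,h(p_j^Q),\tag{2}$$

where $p_j^Q$ is the density of $z_j(\omega)+\xi$. Our results concern this form, with any finite family of scalar features $z_j$ and any weights $c_j>0$.

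**Assumption 4.1 (Convex task).** The cost $U$ is continuous on the convex body $\Omega$, and $U-\frac m2|\omega|^2$ is convex for some $m>0$. Each $z_j$ is affine with gradient $b_j$, and $|z_j|\le M$ on $\Omega$, where $M\ge1$.

Put $C=\sum_jc_j$ and $\kappa=\max_j|b_j|^2/m$. In equation 1, $C=\lambda d/\alpha$. For $C>1$ the objective need not be concave. An equal mixture of two policies that are well separated in every feature falls about $(C-1)\log2$ below their mean value.

**Models and best responses.** Let $\mathcal M$ consist of the densities $\mu*\gamma$ with $\mu$ a probability measure on $[-M,M]$. A *model* is a tuple $\rho=(\rho_j)$ of such densities. In particular, $p^Q=(p_j^Q)$ is a model. The representation cost is $u_{\rho_j}(z)=-\mathbb E\log\rho_j(z+\xi)$. The entropy-regularized best response to these costs is

$$Q_\rho(\omega)=\frac1{\Lambda(\rho)}\exp\Big(-U(\omega)-\sum_jc_ju_{\rho_j}(z_j(\omega))\Big),\qquad\omega\in\Omega,\tag{3}$$

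where $\Lambda(\rho)$ normalizes the density. Expanding the divergences gives, for every policy and model,

$$F(Q)=\log\Lambda(\rho)-D(Q\|Q_\rho)+\sum_jc_jD(p_j^Q\|\rho_j).\tag{4}$$

A policy is an *equilibrium* if it is the best response to its own surprisal, so that $Q=Q_{p^Q}$.

## 5 GLOBAL OPTIMALITY

**Why self-consistency is enough.** Equilibrium is a first-order condition. In a convex task it determines the global optimum.

**Theorem 5.1 (One equilibrium at every penalty weight).** *Under Assumption 4.1, for any weights $c_j>0$, there is exactly one equilibrium $Q^*$. The densities $Q^*$ and $p_j^{Q^*}$ are log-concave. Every policy $Q$ satisfies*

$$F(Q^*)-F(Q)\ge\frac{D(Q\|Q^*)}{1+\kappa C}.\tag{5}$$

The proof draws independent episodes from two equilibria and conditions on their sum. Their total task cost is then an even convex function of their difference. Along the difference coordinate, each superlevel set of a product model is a union of intervals. Sliding these intervals toward zero has no first-order effect at equilibrium. Convexity makes the effect strictly positive unless every interval is already centered. Centering forces the two models to be equal and log-concave. Appendices B and C give the details.

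**Why convexity is needed.** Every nonconvex cost loses uniqueness for some penalty and some added linear reward.

**Proposition 5.1 (Necessity of convexity).** *Let $U$ be continuous and not convex on a convex body $\Omega$. There are $c,\sigma>0$ and $a\in\mathbb R^n$ such that equation 2, with cost $U(\omega)-a\cdot\omega$, features $z_j=\omega_j/\sigma$, and weights $c_j=c$, has at least two global maximizers. Each is an equilibrium.*

**Removing the noise.** Letting the noise vanish gives a statement that needs neither compactness nor strong convexity.

**Theorem 5.2 (Log-concave functions suffice for log-concave kernels).** *Let $K:\mathbb R^n\to[0,\infty)$ be log-concave. For finitely many nonzero vectors $b_j\in\mathbb R^n$ and exponents $c_j>0$, the supremum of*

$$\int_{\mathbb R^n}K(\omega)\prod_jf_j(b_j\cdot\omega)^{c_j}\,d\omega\tag{6}$$

*over probability densities $f_j$ on $\mathbb R$ equals the supremum over log-concave probability densities. Both may be infinite.*

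For example, take $n=2$, the coordinate projections, and exponents $1/p$ and $1-1/q$. For all $1<p,q<\infty$, log-concave inputs then determine the $L^p(\mathbb R)\to L^q(\mathbb R)$ norm of any integral operator with a log-concave kernel. This includes the hypercontractive range $p<q$.

## 6 ENTROPY RESISTANCE

Theorem 5.1 describes the regime that an entropy-resisting agent maintains. Log-concavity makes every high-density region of episodes convex, so the agent does not divide its probability among separated routines. Uniqueness makes the regime independent of training history and invariant under the symmetries of the task.

Symmetry also connects the result to pooled entropy. Call a task *cyclic* if an affine volume-preserving bijection $S$ of $\Omega$ satisfies $G\circ S=G$ and $Z_t\circ S=Z_{t+1\bmod T}$. An example is a stable system in periodic steady state, with time-invariant dynamics, rewards, constraints, and encoder. All its states are affine in the action cycle, and $S$ shifts that cycle. Let $\widetilde Z$ be the representation at an independent uniform time.

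**Corollary 6.1 (Pooled entropy).** *In a cyclic task satisfying Assumption 4.1, the maximizer of equation 1 is also the unique maximizer of*

$$\mathbb E_QG+\alpha h(Q)-\lambda\sum_{i=1}^dh(\widetilde Z_i+\sigma\xi).$$

*The bound of Theorem 7.1 holds for this objective, divided by $\alpha$, when the initial model is time-independent and each fit pools all times.*

For $d=1$, this is exactly the entropy penalty of Anonymous (2027).

## 7 BOUNDED-RATIONAL POLICY OPTIMIZATION

We analyze BRPO with a kernel density estimate and exact policy improvement. Start from any model $\rho^0$. At iteration $k$, draw $N$ independent episodes $\omega_1,\dots,\omega_N$ from $Q_k=Q_{\rho^k}$ and set

$$\rho_j^{k+1}(u)=\frac1N\sum_{i=1}^N\gamma\big(u-z_j(\omega_i)\big).\tag{7}$$

**From slow progress to near-optimality.** The *residual* of a model measures how poorly it predicts its own best response:

$$\mathcal R(\rho)=\frac1C\sum_jc_jD\big(p_j^{Q_\rho}\|\rho_j\big).$$

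Up to fitting error, each iteration gains at least $C$ times the new residual. The next bound therefore excludes long plateaus far from the optimum. Write $B=\sqrt{1+\kappa(1+C)}$.

**Proposition 7.1 (The residual controls the global gap).** *Under Assumption 4.1, every model satisfies*

$$F(Q^*)-F(Q_\rho)\le K_0\,CBM^5\,\mathcal R(\rho)^{1/5},$$

*where $K_0$ is a universal constant.*

**Theorem 7.1 (Global convergence with finite samples).** *Under Assumption 4.1, for every initial model and all $k,N\ge1$, the iteration in equation 7 satisfies*

$$\mathbb E\big[F(Q^*)-F(Q_k)\big]\le K_1\,CBM^6\Big(\frac1k+\frac1N\Big)^{1/5},\tag{8}$$

*where $K_1$ is a universal constant.*

Expected error $\varepsilon$ thus needs a number of iterations and episodes polynomial in $C$, $M$, $\kappa$, and $1/\varepsilon$. The horizon and state dimension enter only through these parameters. By equation 5, the policies themselves converge in expected divergence. Appendix D contains the proofs.

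## 8 DISCUSSION AND CONCLUSION

In the tasks studied here, the feedback between visiting a regime and finding it cheap has a single outcome. A stronger penalty can destroy concavity of the objective, but it cannot create a second equilibrium. This answers the discovery question of Anonymous (2027) for convex control with fixed scalar features.

**Limitations.** The proof uses the fact that every interval is symmetric about its midpoint. It does not cover the joint entropy of a vector representation, which we leave open. We also prove nothing for learned encoders, partial observation, uncontrollable process noise, or pooled entropy in noncyclic tasks. Theorem 7.1 counts episodes used for density fitting and treats policy improvement as exact. Its exponents are not optimized.

## REFERENCES

S. Akshay, R. Goyal, A. Neeraje, and P. Srivastava. Entropy objectives in Markov decision processes. arXiv:2606.21726, 2026.

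Anonymous. Rational agents resist entropy: Bounded rationality as the principled objective for RL under finite samples. Under review at ICLR, 2027.

G. Berseth, D. Geng, C. Devin, N. Rhinehart, C. Finn, D. Jayaraman, and S. Levine. SMiRL: Surprise minimizing reinforcement learning in unstable environments. In *ICLR*, 2021.

D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.*, 9:95–101, 1974.

H. J. Brascamp and E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.*, 20:151–173, 1976.

H. J. Brascamp, E. H. Lieb, and J. M. Luttinger. A general rearrangement inequality for multiple integrals. *J. Funct. Anal.*, 17:227–237, 1974.

F. Brock. Continuous rearrangement and symmetry of solutions of elliptic problems. *Proc. Indian Acad. Sci. Math. Sci.*, 110:157–204, 2000.

E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 19:373–405, 2009.

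J. A. Carrillo, S. Hittmeir, B. Volzone, and Y. Yao. Nonlinear aggregation-diffusion equations: Radial symmetry and long time asymptotics. *Invent. Math.*, 218:889–977, 2019.

*Classification of positive solutions for the logarithmic Schrödinger equation in convex domains.* Preprint, arXiv:2612.42130.

M. Gallo, S. Mosconi, and M. Squassina. Power law convergence and concavity for the logarithmic Schrödinger equation. arXiv:2411.01614, 2024.

A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. *Geom. Funct. Anal.*, 28:100–145, 2018.

Y. Geng and C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Trans. Inf. Theory*, 60:2087–2104, 2014.

O. Guéant. A reference case for mean field games models. *J. Math. Pures Appl.*, 92:276–294, 2009.

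E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. In *ICML*, 2019.

J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2:229–260, 2007.

E. H. Lieb. Gaussian kernels have only Gaussian maximizers. *Invent. Math.*, 102:179–208, 1990.

J. Liu, T. A. Courtade, P. Cuff, and S. Verdú. Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse. arXiv:1702.06260, 2017.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

C. A. Rogers. A single integral inequality. *J. London Math. Soc.*, 32:102–108, 1957.

*Uniqueness and stability for the logarithmic Sobolev inequality on bounded convex domains.* Preprint, arXiv:2612.47647.

J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. In *NeurIPS*, 2020.

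## A MODELS AND EXISTENCE

Every $\rho=\mu*\gamma\in\mathcal M$ is positive and real-analytic, with $\rho(u)=\gamma(u)\int e^{uz-z^2/2}\mu(dz)$. Put $\bar\gamma(u)=\gamma((|u|-M)_+)$. For $\rho,\tilde\rho\in\mathcal M$, it follows that

$$\rho\le\bar\gamma<\tfrac25,\qquad|(\log\rho)'(u)+u|\le M,\qquad(\log\rho)''\ge-1,\qquad\Big|\log\frac{\rho(u)}{\tilde\rho(u)}\Big|\le2M|u|+M^2.\tag{9}$$

Joint convexity of divergence also gives $D(\tilde\rho\|\rho)\le2M^2$.

**Lemma A.1 (Existence).** *For any continuous $U$, the objective $F$ attains its maximum, which equals $\max_\rho\log\Lambda(\rho)$. Every maximizer is an equilibrium.*

*Proof.* The mixing measures form a weakly compact set. Since $|\log\rho_j(u)|\le(|u|+M)^2/2+1$, dominated convergence makes $\Lambda$ continuous on this set. Let $\rho^*$ maximize $\Lambda$. Equation 4 gives

$$F(Q)=\log\Lambda(p^Q)-D(Q\|Q_{p^Q})\le\log\Lambda(\rho^*)\le F(Q_{\rho^*}).$$

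Thus $Q_{\rho^*}$ is a maximizer, and every maximizer has $D(Q\|Q_{p^Q})=0$. □

## B THE TWO-EPISODE INEQUALITY

For a bounded open interval $I=(I^-,I^+)$, write $|I|$ for its length and $\bar I$ for its midpoint.

### B.1 Sliding intervals

**Lemma B.1.** *Let $m>0$, and let $\varphi:\mathbb R^n\to[0,\infty)$ be even, log-concave, bounded, and compactly supported, with positive integral. Let $\nu$ be a finite measure on a set of indices. To each index $i$ assign measurably a nonempty bounded open interval $I_i$ and vectors $b_i,w_i\in\mathbb R^n$, with $\bar I_i$ and $w_i$ uniformly bounded. Put*

$$k_i(v)=\Pr\{b_i\cdot v+\xi\in I_i\},\qquad\dot k_i(v)=\bar I_i\big[\gamma(I_i^--b_i\cdot v)-\gamma(I_i^+-b_i\cdot v)\big],$$

*and $W(v)=\int w_ik_i(v)\,d\nu$. If $v$ has density proportional to $\varphi(v)\exp\big(-\frac m2|v|^2+\int k_i(v)\,d\nu\big)$, then*

$$\mathbb E\int\dot k_i\,d\nu\ge m\,\mathbb E\Big[v\cdot W-\frac12|W|^2-\frac12\int|w_i|^2k_i\,d\nu\Big].\tag{10}$$

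*Proof.* Fix a list of $r$ indices, relabelled $1,\dots,r$. For $t\in\mathbb R$ and $w\in\mathbb R^n$, define

$$\Psi(t,w)=\log\int\varphi(v)e^{-m|v-w|^2/2}\prod_{a=1}^r\Pr\big\{|b_a\cdot v+\xi-t\bar I_a|<|I_a|/2\big\}\,dv.$$

Each probability is an even log-concave function of $b_a\cdot v-t\bar I_a$. Prékopa's theorem makes $\Psi$ concave, and the substitution $v\mapsto-v$ gives $\Psi(-t,-w)=\Psi(t,w)$. Hence

$$\Psi(1,w)\le\Psi(0,0)\le\Psi(1,0)-\partial_t\Psi(1,0).$$

By Jensen's inequality, $\Psi(1,w)-\Psi(1,0)$ is at least the mean of $m(w\cdot v-|w|^2/2)$ under the normalized integrand at $(1,0)$. At $t=1$, the $a$th probability equals $k_a$ and has derivative $-\dot k_a$. Therefore

$$\int\varphi(v)e^{-m|v|^2/2}\Big[\sum_a\dot k_a\prod_{a'\ne a}k_{a'}-m\Big(w\cdot v-\frac{|w|^2}2\Big)\prod_ak_a\Big]dv\ge0.$$

Choose $w=\sum_aw_a$, integrate the list against $\nu^{\otimes r}/r!$, and sum over $r\ge1$. All series converge absolutely. The three expressions

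$$\sum_a\dot k_a\prod_{a'\ne a}k_{a'},\qquad w\prod_ak_a,\qquad|w|^2\prod_ak_a$$

sum to $\exp(\int k_i\,d\nu)$ times $\int\dot k_i\,d\nu$, $W$, and $|W|^2+\int|w_i|^2k_i\,d\nu$, respectively. This proves equation 10. □

### B.2 Comparing two models

Fix models $\rho,\tilde\rho$. Let $p_j,\tilde p_j$ be the representation densities of their best responses. Define probability densities on $\mathbb R^2$ by

$$f_j(x,y)=\rho_j\Big(\frac{y+x}{\sqrt2}\Big)\tilde\rho_j\Big(\frac{y-x}{\sqrt2}\Big),\qquad P_j(x,y)=p_j\Big(\frac{y+x}{\sqrt2}\Big)\tilde p_j\Big(\frac{y-x}{\sqrt2}\Big).$$

Equation 9 gives $f_j<1$ and $|\partial_x\log f_j+x|\le2M$. By analyticity, $f_j(\cdot,y)$ has finitely many critical points.

Let $\mathcal I_j(y,\tau)$ be the finite family of components of $\{x:f_j(x,y)>\tau\}$, enumerated from left to right. Each is a bounded open interval, and $f_j=\tau$ at both endpoints. Integrating $\partial_x\log f_j$ over it gives $|\bar I|\le2M$. Changing variables on each monotone piece gives, for every measurable $g\ge0$,

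$$\int_0^1\sum_{I\in\mathcal I_j(y,\tau)}\big[g(I^-)+g(I^+)\big]\frac{d\tau}\tau=\int g(x)\,|\partial_x\log f_j(x,y)|\,dx.\tag{11}$$

For $L\ge1$, measure the failure of centering and the failure of self-consistency by

$$A_j(L)=\int\!dy\int_{e^{-L}}^1\sum_{I\in\mathcal I_j(y,\tau)}|I|\,|\bar I|\,d\tau,\qquad E_j=\iint|P_j-f_j|\,(|x|+2M)\,dx\,dy.$$

**Lemma B.2.** *Under Assumption 4.1, for any two models and any $L\ge1$,*

$$\sum_jc_jA_j(L)\le3\sum_jc_jE_j+2\Big(\kappa M(C^2+4CL)\sum_jc_jE_j\Big)^{1/2}.\tag{12}$$

*Proof.* **Doubling.** Draw $\omega\sim Q_\rho$ and $\tilde\omega\sim Q_{\tilde\rho}$ independently. Put

$$s=\frac{\omega+\tilde\omega}{\sqrt2},\qquad v=\frac{\omega-\tilde\omega}{\sqrt2},\qquad x_j=b_j\cdot v+\xi,\qquad y_j=\frac{z_j(\omega)+z_j(\tilde\omega)}{\sqrt2}+\eta,$$

where $\xi,\eta$ are independent standard normals. The variable $y_j$ depends only on $s$ and $\eta$. By rotation invariance of Gaussian noise, $(x_j,y_j)$ has density $P_j$, and the density of $v$ given $s$ is proportional to

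$$\varphi_s(v)\exp\Big(-\frac m2|v|^2+\sum_jc_j\,\mathbb E_{\xi,\eta}\log f_j(x_j,y_j)\Big).\tag{13}$$

Here $\varphi_s(v)=\exp[-U_0((s+v)/\sqrt2)-U_0((s-v)/\sqrt2)]$, where $U_0=U-\frac m2|\cdot|^2$ on $\Omega$ and $U_0=+\infty$ elsewhere. Almost surely, $\varphi_s$ satisfies the conditions of Lemma B.1.

**Weights on intervals.** Fix $j,y$. For a component $I$ at level $\tau$, let $I(\tau')$ be the component containing it at level $\tau'\le\tau$. Define

$$\epsilon_I=\operatorname{sgn}(\bar I)\,\mathbf 1\{\tau>e^{-L}\},\qquad a_I=\frac1\tau\int_0^\tau\epsilon_{I(\tau')}\,d\tau'.$$

Along the components containing a fixed $x$, the quantity $a$ is absolutely continuous in $\tau$. It vanishes for $\tau\le e^{-L}$ and satisfies $\tau\,da/d\tau=\epsilon-a$ almost everywhere. Integrating up to $\tau=f_j(x,y)$ gives

$$\psi_j(x,y):=\int_0^1\sum_I(\epsilon_I-a_I)\mathbf 1_I(x)\frac{d\tau}\tau=\frac1{f_j(x,y)}\int_0^1\sum_I\epsilon_I\mathbf 1_I(x)\,d\tau.$$

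Since $\int_Ix\,dx=|I|\bar I$, we obtain

$$|\psi_j|\le1,\qquad|\epsilon_I-a_I|\le2\cdot\mathbf 1\{\tau>e^{-L}\},\qquad\iint xf_j\psi_j=A_j(L).\tag{14}$$

**Applying Lemma B.1.** Fix $s$, a real number $\beta$, and $0<\tau_0<e^{-L}$. Use indices $i=(j,\eta,\tau,I)$, where $\tau_0<\tau<1$ and $I\in\mathcal I_j(y_j,\tau)$. Give them measure $c_j\gamma(\eta)\,d\eta\,d\tau/\tau$, with counting measure in $j$ and $I$. This measure is finite by equation 11, because $\{f_j\ge\tau_0\}$ is bounded. Set $b_i=b_j$ and $w_i=\beta(\epsilon_I-a_I)b_j$. Then

$$\int k_i\,d\nu=\sum_jc_j\,\mathbb E_{\xi,\eta}\log\max\{f_j(x_j,y_j),\tau_0\}-C\log\tau_0,$$

$$W=\beta\sum_jc_jb_j\,\mathbb E_{\xi,\eta}\psi_j(x_j,y_j).$$

Components at one level are disjoint, so equation 14 gives

$$|W|^2+\int|w_i|^2k_i\,d\nu\le\beta^2m\kappa\,(C^2+4CL).$$

Let $\tau_0\downarrow0$. The normalized densities in Lemma B.1 converge boundedly to the density in equation 13. The weights $w_i$ do not depend on $\tau_0$. By equation 11,

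$$\int|\dot k_i|\,d\nu\le2M\sum_jc_j\,\mathbb E_\xi(|x_j|+2M),$$

which is uniformly bounded. We may therefore pass to the limit in equation 10 and average over $s$. This yields

$$\Gamma\ge m\beta S-\tfrac12(m\beta)^2\kappa(C^2+4CL)\qquad\text{for every }\beta,$$

where

$$\Gamma=\sum_jc_j\int\!dy\int_0^1\sum_I\bar I\,\big[P_j(I^-,y)-P_j(I^+,y)\big]\frac{d\tau}\tau,\qquad S=\sum_jc_j\,\mathbb E\big[(b_j\cdot v)\psi_j(x_j,y_j)\big].$$

Consequently,

$$S^2\le2\kappa(C^2+4CL)\,\Gamma.\tag{15}$$

**Bounding the two sides.** The function $f_j$ takes equal values at the endpoints of each component. Subtracting it and using equation 11 gives

$$\int\!dy\int_0^1\sum_I\big|P_j(I^-,y)-P_j(I^+,y)\big|\frac{d\tau}\tau\le E_j.\tag{16}$$

Thus $\Gamma\le2M\sum_jc_jE_j$. Next, the identity $z\gamma(x-z)=x\gamma(x-z)+\partial_x\gamma(x-z)$ gives

$$\mathbb E\big[(b_j\cdot v)\psi_j(x_j,y_j)\big]=\iint xP_j\psi_j+\iint\psi_j\,\partial_xP_j.$$

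By equation 14, the first integral is at least $A_j(L)-E_j$. In the second, insert the definition of $\psi_j$ and integrate over each interval. Equations 14 and 16 bound its absolute value by $2E_j$. Hence $S\ge\sum_jc_j(A_j(L)-3E_j)$, and equation 15 proves the lemma. □

## C PROOFS OF GLOBAL OPTIMALITY

*Proof of Theorem 5.1.* Lemma A.1 supplies an equilibrium that maximizes $F$. Take any two equilibria, possibly equal, and apply Lemma B.2 to their representation densities $\rho,\tilde\rho$. Then $P_j=f_j$, so $E_j=0$ and $A_j(L)=0$ for every $L$.

For almost every $(y,\tau)$, each component therefore has midpoint zero. The superlevel set is empty or a single centered interval. By continuity, $f_j(\cdot,y)$ is even and nonincreasing in $|x|$ for every $y$.

Evenness says that $\rho_j(u)\tilde\rho_j(u')=\rho_j(u')\tilde\rho_j(u)$. Integrating over $u'$ gives $\rho_j=\tilde\rho_j$, so the equilibria coincide. The inequality $f_j(x,y)\le f_j(0,y)$ now reads

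$$\rho_j(u)\rho_j(u')\le\rho_j\Big(\frac{u+u'}2\Big)^2.$$

Thus $\rho_j$ is log-concave. Its cost $u_{\rho_j}$ is convex, so $Q^*$ is log-concave by equation 3.

For equation 5, take $\delta>0$ with $\delta\kappa C<1$. Replace $c_j$ by $(1+\delta)c_j$ and $U$ by $U-\delta\sum_jc_ju_{\rho_j}(z_j)$. Equation 9 gives $u_{\rho_j}''\le1$, so the new cost is strongly convex. The policy $Q^*$ remains an equilibrium and therefore maximizes the new objective. Equation 4 for that objective gives

$$(1+\delta)\sum_jc_jD(p_j^Q\|\rho_j)\le D(Q\|Q^*).$$

Equation 4 for the original objective then gives $F(Q^*)-F(Q)\ge\frac\delta{1+\delta}D(Q\|Q^*)$. Take the supremum over admissible $\delta$. □

*Proof of Proposition 5.1.* Choose interior points $\omega_\pm$, with midpoint $\omega_0$, such that

$$2\delta:=U(\omega_0)-\tfrac12\big[U(\omega_+)+U(\omega_-)\big]>0.$$

For a bounded random vector $V$ with a density, put $I_j(V)=h(V_j+\xi)-h(\xi)\ge0$ and $\mathcal E(V)=h(V)-c\sum_jI_j(V)$. Take $c\ge2$. Subadditivity of entropy gives

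$$\mathcal E(V)\le nh(\xi)-(c-1)\sum_jI_j(V).\tag{17}$$

Thus $\mathcal E^*=\sup_V\mathcal E(V)$ is finite. The uniform law on a cube of side $c^{-1/2}$, with the bound $I_j\le\operatorname{Var}(V_j)/2$, shows that $\mathcal E^*\ge-\frac n2\log c-n$.

Up to a policy-independent constant, the objective is $\mathcal E(\omega/\sigma)-\mathbb EU+a\cdot(\mathbb E\omega-\omega_0)$. Let $\Phi(a)$ be its maximum. Fix a centered $V$ with $\mathcal E(V)\ge\mathcal E^*-\delta/2$. For all sufficiently small $\sigma$, averaging the values of the two policies $\omega_\pm+\sigma V$ gives

$$\Phi(a)\ge\mathcal E^*-U(\omega_0)+\delta\qquad\text{for every }a.\tag{18}$$

The convex function $\Phi$ is coercive because $\omega_0$ is interior. Let $a$ minimize it, and suppose the maximizing policy $Q$ is unique. Lemma A.1 expresses $\Phi$ as a maximum, over a compact set of models, of functions with jointly continuous gradients in $a$. The envelope theorem therefore gives $\mathbb E_Q\omega=\omega_0$. Equation 18 implies

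$$\mathbb E_QU\le U(\omega_0)-\delta,\qquad\mathcal E(\omega/\sigma)\ge\mathcal E^*-(\max U-\min U).$$

The second inequality and equation 17 give $\sum_jI_j(\omega/\sigma)=O(\log c/c)$, uniformly in $\sigma$.

Unit-variance Gaussians whose means differ by at least one have total variation distance above $1/3$. For independent $\omega,\omega'\sim Q$, Pinsker's inequality and the triangle inequality therefore give

$$\Pr\{|\omega_j-\omega_j'|\ge\sigma\}\le3\sqrt{2I_j(\omega/\sigma)}.$$

Hence $\mathbb E_Q|\omega-\omega_0|^2\le n\sigma^2+O(\sqrt{\log c/c})$. Choose $c$ large and then $\sigma$ small. Continuity of $U$ contradicts $\mathbb E_QU\le U(\omega_0)-\delta$. There are thus several maximizers, and Lemma A.1 makes each an equilibrium. □

*Proof of Theorem 5.2.* Let $\Lambda_{\rm lc}$ be the supremum over log-concave densities. We may assume that it is finite and that $\{K>0\}$ has nonempty interior. Take a convex body $\Omega$ in that interior, take $m>0$, and set $U=-\log K+\frac m2|\omega|^2$ on $\Omega$. For $\sigma\ge0$, put

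$$F^\sigma(Q)=h(Q)-\mathbb E_QU-\sum_jc_jh(b_j\cdot\omega+\sigma\xi).$$

For $\sigma>0$, Theorem 5.1 with $z_j=b_j\cdot\omega/\sigma$ supplies a log-concave maximizer $Q^\sigma$. By Prékopa's theorem, the densities $q_j$ of $b_j\cdot\omega$ under $Q^\sigma$ are log-concave. Adding independent noise increases entropy, so Gibbs' inequality gives, for every $Q$,

$$F^\sigma(Q)\le F^\sigma(Q^\sigma)\le F^0(Q^\sigma)\le\log\int_\Omega e^{-U}\prod_jq_j(b_j\cdot\omega)^{c_j}d\omega\le\log\Lambda_{\rm lc}.$$

If $Q$ is bounded, its projections have bounded, compactly supported densities. Their smoothed entropies converge as $\sigma\downarrow0$ by dominated convergence. Thus $F^0(Q)\le\log\Lambda_{\rm lc}$.

Now take bounded $f_j\ge0$ with $\int f_j\le1$. Suppose $\Lambda=\int_\Omega e^{-U}\prod_jf_j(b_j\cdot\omega)^{c_j}d\omega$ is positive, and let $Q$ be the normalized integrand. Gibbs' inequality for each projection gives

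$$\log\Lambda=h(Q)-\mathbb E_QU+\sum_jc_j\,\mathbb E_Q\log f_j(b_j\cdot\omega)\le F^0(Q)\le\log\Lambda_{\rm lc}.$$

Apply this to truncations of arbitrary densities. Remove the truncations, let $m\downarrow0$, and exhaust the interior of $\{K>0\}$ by convex bodies. Monotone convergence proves the theorem. □

## D PROOFS OF CONVERGENCE

Throughout this appendix, $\lesssim$ hides only universal constants.

*Proof of Proposition 7.1.* Let $\tilde\rho=p^{Q^*}$ and $\mathcal R=\mathcal R(\rho)$. Applying equation 4 to $Q^*$ and to $Q_\rho$ gives

$$F(Q^*)-F(Q_\rho)\le\sum_jc_jD(\tilde\rho_j\|\rho_j)\le2CM^2.\tag{19}$$

This settles $\mathcal R\ge1$, and Theorem 5.1 settles $\mathcal R=0$. Otherwise put $L=1+\log(1/\mathcal R)$ and apply Lemma B.2 to $\rho,\tilde\rho$.

**From the residual to asymmetry.** We have $\iint(\sqrt{P_j}-\sqrt{f_j})^2\le D(P_j\|f_j)=D(p_j\|\rho_j)$. Under both $P_j$ and $f_j$, the function $|x|+2M$ has $L^2$ norm at most $5M$. Cauchy–Schwarz gives $E_j\le10M\sqrt{D(p_j\|\rho_j)}$, so $\sum_jc_jE_j\le10MC\sqrt{\mathcal R}$. Equation 12 yields

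$$\frac1C\sum_jc_jA_j(L)\lesssim BM\sqrt L\,\mathcal R^{1/4}.\tag{20}$$

For any interval, $\int_{I\triangle(-I)}|x|\,dx=2|I||\bar I|$. The symmetric difference of a superlevel set and its reflection lies in the union of the sets $I\triangle(-I)$. Integrate over levels above $e^{-L}$, and use $\min\{f_j,e^{-L}\}\le e^{-L/2}\sqrt{f_j}$ for the rest. This gives

$$\delta_j:=\iint|x|\,|f_j(x,y)-f_j(-x,y)|\le2A_j(L)+2e^{-L/2}\iint|x|\sqrt{f_j}\lesssim A_j(L)+M^3e^{-L/2}.\tag{21}$$

The last step uses $\rho_j,\tilde\rho_j\le\bar\gamma$.

**From asymmetry to model error.** Put $\Delta(a,b)=\rho_j(a)\tilde\rho_j(b)-\rho_j(b)\tilde\rho_j(a)$. Then $\iint|a-b||\Delta|=\sqrt2\,\delta_j$, and

$$\rho_j(u)\Delta(a,b)=\rho_j(a)\Delta(u,b)+\rho_j(b)\Delta(a,u).$$

Take absolute values and integrate over triples with $|u-a|\ge1/4$ and $|u-b|\ge1/4$. For fixed $a,b$, the excluded set has $\rho_j$-mass at most $2/5$. Thus

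$$\tfrac35\|\Delta\|_1\le2\iint_{|a-b|\ge1/4}|\Delta|\le8\sqrt2\,\delta_j.$$

Since $\int\Delta(a,b)\,db=\rho_j(a)-\tilde\rho_j(a)$, it follows that $\|\rho_j-\tilde\rho_j\|_1\lesssim\delta_j$.

Bound divergence by its symmetrization and apply equation 9. Splitting the integral at $|u|=M+\sqrt{2L}$ gives

$$D(\tilde\rho_j\|\rho_j)\le\int|\tilde\rho_j-\rho_j|\,(2M|u|+M^2)\,du\lesssim M^2\sqrt L\,\delta_j+M^2e^{-L}.$$

Together with equations 19–21, this bounds the gap by a universal multiple of $CBM^5L\mathcal R^{1/4}$. Finally, $L\mathcal R^{1/4}\lesssim\mathcal R^{1/5}$. □

*Proof of Theorem 7.1.* **Fitting error.** For $x>0$,

$$x\log x-x+1\le(3+\log_+x)(\sqrt x-1)^2.$$

For $x\le1$, this follows from $\log x\le2(\sqrt x-1)$. For $x=e^{2s}\ge1$, it holds with $2$ in place of $3$. The difference of the two sides is then $3e^{2s}-4(1+s)e^s+1+2s$, which is convex on $s\ge0$ with zero value and slope at zero.

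Condition on $Q_k$, and write $p=p_j^{Q_k}$ and $\hat\rho=\rho_j^{k+1}$. Equation 7 gives $\mathbb E\hat\rho=p$ and $\operatorname{Var}\hat\rho(u)\le\bar\gamma(u)p(u)/N$. Apply the inequality above to $x=p/\hat\rho$, using equation 9 and $(\sqrt p-\sqrt{\hat\rho})^2\le(p-\hat\rho)^2/p$. We obtain

$$\mathbb E\,D(p\|\hat\rho)\le\frac1N\int(3+2M|u|+M^2)\bar\gamma(u)\,du=:\varepsilon_N\lesssim\frac{M^3}N.\tag{22}$$

**Ascent.** Apply equation 4 with the model $\rho^{k+1}$ to both $Q_{k+1}$ and $Q_k$. Subtraction gives

$$F(Q_{k+1})-F(Q_k)\ge C\mathcal R(\rho^{k+1})-\sum_jc_jD\big(p_j^{Q_k}\|\rho_j^{k+1}\big).$$

Put $g_k=\mathbb E[F(Q^*)-F(Q_k)]/C$ and $H=K_0BM^5$. Proposition 7.1, Jensen's inequality, and equations 19 and 22 imply

$$g_{k+1}+(g_{k+1}/H)^5\le g_k+\varepsilon_N,\qquad0\le g_0\le2M^2.$$

Fix $k$ and set $\bar g=H(\varepsilon_N+2M^2/k)^{1/5}$. The left side of the recursion is increasing in its argument, so $g_i\le\bar g$ implies $g_{i+1}\le\bar g$. If $g_k>\bar g$, then each of the first $k$ steps decreases $g$ by more than $2M^2/k$. This would make $g_k$ negative. Hence $g_k\le\bar g$, which proves equation 8. □

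*Proof of Corollary 6.1.* The map $S$ preserves equation 1, so its unique maximizer is $S$-invariant. By concavity of entropy, the pooled objective is at most $F_\lambda$. Equality holds for invariant policies, whose representation laws do not depend on time. This proves optimality and uniqueness.

The best response to a time-independent model is invariant, so every pooled iterate is invariant. For each coordinate, the pooled estimate averages $T$ estimates of one common density. Convexity of divergence preserves equation 22. The proof of Theorem 7.1 therefore applies, and the two objectives agree at every iterate. □
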